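# A Majorizing Measure Theorem for Dynamic Regret with Non-Convex Losses on Convex Euclidean Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study full-information online learning in which a randomized player faces Lipschitz, possibly non-convex, losses on a compact set $X\subset\mathbb R^d$. The squared Lipschitz constants of the differences of consecutive losses sum to at most $D$, and the offline algorithm follows a path of Euclidean length at most $S$. For every convex $X$, and every horizon $T\ge Cd^2(1+S/\operatorname{diam}X)$, we show that the minimax regret is $\Theta\big(\sqrt D\,(w(X)+\sqrt{S\,\Gamma(X)})\big)$, with absolute constants. Here $w$ is the Gaussian width and $\Gamma$ is a majorizing measure functional with exponent $2/3$. If $X$ is also invariant under coordinate sign changes, $\Gamma(X)$ is of order $\max_{x\in X}\|x\|_{2/3}$. The upper bound holds for every compact set and every horizon. The results are information-theoretic, and we make no claim of computational efficiency.*

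**Keywords:** Dynamic regret; Deviation; Non-convex losses; Majorizing measures

## 1. Introduction

In online learning, a player repeatedly chooses a strategy from a feasible set $X$ and then sees a loss function. Two parameters describe a world that changes slowly. The deviation $D$ measures how much consecutive losses differ [4], and the path length $S$ measures how far the offline algorithm travels [24]. Lee, Chiang and Wu [13] bounded the regret in terms of both. They obtained $\Theta(\sqrt{D(1+S)})$ for linear losses on the unit ball, and $\sqrt{D(1+S)\ln N}$, up to a logarithmic factor, for $N$ experts.

In both cases, letting the offline algorithm move multiplies the static regret by about $\sqrt{1+S}$. We ask what replaces this rule on a general feasible set, when the losses are only assumed to evolve gradually.

The answer involves two measures of the size of $X$. One is the Gaussian width $w(X)=\mathbb E\max_{x\in X}\langle x,g\rangle$. The other is

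$$\Gamma(X)=\inf_\mu\ \sup_{x\in X}\left(\int_0^{\Delta}\Big(r\ln\frac{e}{\mu(B(x,r))}\Big)^{2/3}\frac{dr}{r}\right)^{3/2},\tag{1}$$

where $\Delta$ is the diameter of $X$ and $\mu$ ranges over probability measures on $X$.

**Table 1.** Minimax regret divided by $\sqrt D$, up to absolute constants, for Lipschitz losses and $T\ge Cd^2(1+S/\Delta)$.

| Feasible set | Regret $/\sqrt D$ |
|---|---|
| Any compact convex set | $w(X)+\sqrt{S\,\Gamma(X)}$ |
| Ellipsoid with semi-axes $s_i$ | $(\sum s_i^2)^{1/2}+\sqrt S\,(\sum s_i)^{1/2}$ |
| Box with half-sides $s_i$ | $\sum s_i+\sqrt S\,(\sum s_i^{2/3})^{3/4}$ |
| Unit $\ell_1$ ball | $\sqrt{\ln 2d}+\sqrt S\,d^{1/4}$ |

**Contributions.** We prove the upper bound $O\big(\sqrt D(w+\sqrt{S\Gamma})\big)$ for every compact set and horizon (Theorem 3.1). We prove a matching lower bound for every compact convex set once $T\ge Cd^2(1+S/\Delta)$ (Theorem 4.1). Theorem 5.1 computes $\Gamma$ for convex sets invariant under sign changes and gives the remaining rows of Table 1. The last row shows that the $\sqrt{1+S}$ rule can fail badly: one unit of movement raises the regret from $\sqrt{D\ln 2d}$ to $\sqrt D\,d^{1/4}$.

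Informally, the exponent $2/3$ comes from the Pythagorean theorem. An offline algorithm that travels a distance $S_r$ in moves of size $r$, with $e^{h_r}$ options per move, gains about $\sqrt{DS_r\,rh_r}$. In a convex set it can move at all scales at once, subject only to $\sum_rS_r^2\le S^2$. The best allocation gains $\sqrt{DS}\,(\sum_r(rh_r)^{2/3})^{3/4}$.

The main difficulty is the lower bound. The trees supplied by majorizing measure theory are rigid: moving between two coarse branches destroys the fine structure below them. We replace the tree by the maximizer of a concave variational problem on Gaussian space. Optimality makes this map stable enough to move at all scales and spread out enough to support Lipschitz losses.

**Related Work.** For convex losses, bounds in $D$ and $S$ appear in [10, 13, 22, 23]. They rely on linearizing the loss.

For non-convex Lipschitz losses, static regret has been bounded through dimension and covering numbers [3, 12, 14], and [18] also exploits predictable losses. Block, Dagan and Rakhlin [2] developed sequential majorizing measures for online learning. The non-convex dynamic bounds of [7, 21] use the variation of function values rather than the comparator's path length. We know of no earlier characterization of path-length regret for these losses that is tight on every convex set.

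The functional (1) is a measure form of Talagrand's $\gamma_{\alpha,\beta}$ with $(\alpha,\beta)=(1,2/3)$ [20]. We borrow several techniques:

- Our player uses the relaxation and symmetrization method of [15, 17].
- Lemma 4.1 is Talagrand's greedy partitioning argument [19], and losses on trees of balls appear in [12].
- Inequality (3) adapts the averaging argument of [6].
- Summing the squared deviations of a curve over scales is familiar from Jones [11].

## 2. Preliminary

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\operatorname{Lip}(f)$ for the Lipschitz constant of $f$ on $X$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The set $X$ is compact with diameter $\Delta>0$. Put $h_\mu(x,r)=\ln(e/\mu(B(x,r)))$. Note that $\Gamma\ge\Delta$ and $w\gtrsim\Delta$.

In round $t\le T$, the player chooses a probability measure $p^t$ on $X$. It then sees a Lipschitz function $f^t$ and pays $\int f^t\,dp^t$. Let $f^0=0$.

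**Definition 2.1.** *For $D>0$ and $S\ge0$, the $(D,S)$-regret of a player is the supremum of $\sum_t\big(\int f^tdp^t-f^t(\pi^t)\big)$ over all losses and all $\pi^1,\dots,\pi^T\in X$ with*

$$\sum_{t=1}^T\operatorname{Lip}(f^t-f^{t-1})^2\le D,\qquad\sum_{t=1}^{T-1}|\pi^{t+1}-\pi^t|\le S.$$

*Its infimum over players is denoted by $R_T(D,S)$.*

For differentiable losses on a convex body, the first sum is the gradient variation of [4]. Below, $\max_\pi$ ranges over sequences of length at most $S$ in this sense, and $g$ is a standard Gaussian vector.

**Fact 1** [20].

(a) *If $y_1,\dots,y_N$ are at pairwise distance at least $r$, then $\mathbb E\max_i\langle y_i,g\rangle\gtrsim r\sqrt{\ln N}$. The expected maximum of $N$ independent sums of $n\ge\ln N$ fair signs is $\gtrsim\sqrt{n\ln N}$.*

(b) *For every $\mu$, $w(X)\lesssim\sup_x\int_0^\Delta\sqrt{h_\mu(x,r)}\,dr$.*

(c) *Let $Z$ and $Y$ be centered processes on a finite set, with $Y$ Gaussian. If $\mathbb Ee^{\lambda(Z_x-Z_y)}\le\mathbb Ee^{\lambda(Y_x-Y_y)}$ for all $\lambda,x,y$, then $\mathbb E\max Z\lesssim\mathbb E\max Y$.*

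For $\rho\in[0,1]$, a *$\rho$-copy* of $g$ is $\rho g+\sqrt{1-\rho^2}\,\tilde g$, where $\tilde g$ is an independent standard Gaussian.

**Fact 2** [5].

(a) *If $F$ is $L$-Lipschitz, then $\mathbb Ee^{\lambda(F(g)-\mathbb EF(g))}\le e^{\lambda^2L^2/2}$.*

(b) *If $g'$ is a $\rho$-copy of $g$, then $\mathbb E[F(g)F(g')]\le\|F\|_{1+\rho}^2$.*

(c) *Let $F$ be a square-integrable vector function of independent Gaussians $g_j$. Its mean squared change when every $g_j$ is replaced by a $\rho_j$-copy is at most the sum of its mean squared changes under the single replacements.*

Part (c) follows from the Hermite expansion and the inequality $1-\prod z_j\le\sum(1-z_j)$ for $z_j\in[0,1]$.

**Fact 3.** *Let $\psi$ have mean zero, support in $[-2,2]$ and total variation at most $4$. Put $\psi_j(t)=2^j\psi(2^jt)$. For an $\mathbb R^d$-valued measure $\nu$ of total variation at most $S$, the set where $(\sum_j|\psi_j*\nu|^2)^{1/2}>u$ has Lebesgue measure $\lesssim S/u$.*

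This is an instance of the Hilbert-valued Calderón–Zygmund theorem [1], extended to measures by mollification and Fatou's lemma. The $L^2$ hypothesis holds because $|\hat\psi(\xi)|\lesssim\min(|\xi|,1/|\xi|)$. The kernel hypothesis holds because

$$\sum_j\int_{|t|>2|y|}|\psi_j(t-y)-\psi_j(t)|\,dt\le\sum_{j:\,2^j|y|\le2}4\cdot2^j|y|\le16.$$

## 3. The Upper Bound

Let $\epsilon_1,\dots,\epsilon_T$ be independent fair signs. A sequence of Lipschitz functions $\phi_s$ is *predictable* if $\phi_s$ depends only on the signs before round $s$. For a parameter $\kappa>0$, define

$$U_t(\phi_1,\dots,\phi_t)=\sup\ \mathbb E\Big[\max_\pi\Big(\sum_{s\le t}\phi_s(\pi^s)+\sum_{s>t}\epsilon_s\phi_s(\pi^s)\Big)-\kappa\sum_{s>t}\operatorname{Lip}(\phi_s)^2\Big],$$

where the supremum is over predictable continuations.

---

**Algorithm 1** Path-Relaxation

1. In round $t$, let $u=U_{t-1}(-f^1,\dots,-f^{t-1})$ and $U(\phi)=U_t(-f^1,\dots,-f^{t-1},\phi)$.
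2. Play a measure $p^t$ such that, for every Lipschitz $f$,

$$\int f\,dp^t+U(-f)\le u+4\kappa\operatorname{Lip}(f-f^{t-1})^2.\tag{2}$$

---

**Theorem 3.1.** *For every compact $X\subset\mathbb R^d$ and every $T$, Algorithm 1 with a suitable $\kappa$ is well defined and has $(D,S)$-regret $\lesssim\sqrt D\,\big(w(X)+\sqrt{S\,\Gamma(X)}\big)$.*

**Proof.** Let $W$ be a Brownian motion in $\mathbb R^d$. Let $\Omega$ be the supremum of $\mathbb E\max_x\int_0^1\langle x(s),dW_s\rangle$ over finite families of step functions $x:[0,1]\to X$ of total variation at most $S$. We use two lemmas, proved in Subsections 3.1 and 3.2.

**Lemma 3.1.** *There is an absolute constant $C$ such that $\kappa=C\Omega/\sqrt D$ gives $U_0\le\kappa D$.*

**Lemma 3.2.** $\Omega\lesssim w+\sqrt{S\Gamma}$.

With this $\kappa$, the function $U$ is finite, convex and monotone, and $U(\phi+c)=U(\phi)+c$ for constants $c$. By definition,

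$$\tfrac12\big(U(\phi)+U(-\phi)\big)\le u+\kappa\operatorname{Lip}(\phi)^2.$$

Let $f$ be a random Lipschitz function with finitely many possible values, and let $f'$ be an independent copy. Since $f'-f$ is symmetric,

$$\min_x\mathbb Ef(x)+\mathbb EU(-f)\le\mathbb EU(\mathbb Ef'-f)\le\mathbb EU(f'-f)\le u+4\kappa\,\mathbb E\operatorname{Lip}(f-f^{t-1})^2.$$

The probability measures on $X$ form a weakly compact convex set. The minimax theorem therefore gives a $p^t$ satisfying (2). Summing (2) over $t$ bounds the regret by $U_0+4\kappa D\le5C\Omega\sqrt D$. ∎

### 3.1. Proof of Lemma 3.1

For a predictable sequence, put $M=\max_\pi\sum_t\epsilon_t\phi_t(\pi^t)$ and $Q=\sum_t\operatorname{Lip}(\phi_t)^2$. We may assume that all $\phi_t$ vanish at a fixed point, since this does not change $\mathbb EM$.

Suppose first that $Q\le q$ surely. Place consecutive intervals $I_t\subset[0,1]$ of lengths $\operatorname{Lip}(\phi_t)^2/q$. These intervals are predictable. For a step function $x$, let

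$$Z_x=\sum_{t:|I_t|>0}\frac{\epsilon_t}{|I_t|}\int_{I_t}\phi_t(x(s))\,ds.$$

By Cauchy–Schwarz, the squared coefficients of the signs in $Z_x-Z_y$ sum to at most $q\int_0^1|x-y|^2$. Hence Fact 1(c) applies with $Y_x=\sqrt q\int\langle x,dW\rangle$. For each of the $2^T$ sign patterns, the maximizing $\pi$ gives an admissible step function with $Z_x=M$. Thus $\mathbb EM\lesssim\sqrt q\,\Omega$.

In general, group the rounds by the running total of $Q$, including the current round. Group $0$ has total in $[0,D]$, and group $i\ge1$ has total in $(2^{i-1}D,2^iD]$. Group $i$ starts at a predictable time and is nonempty with probability at most $\mathbb EQ/(2^{i-1}D)$. Apply the first bound to each group, conditionally on its start:

$$\mathbb EM\lesssim\Omega\sqrt D\Big(1+\sum_{i\ge1}2^{1-i/2}\,\frac{\mathbb EQ}{D}\Big)\lesssim\frac{\Omega}{\sqrt D}\,(D+\mathbb EQ).\qquad∎$$

### 3.2. Proof of Lemma 3.2

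Choose a nearly optimal $\mu$ in (1), and write $h=h_\mu$. Since $h=1$ for $r\ge\Delta$, every $x\in X$ satisfies $\int_0^{2\Delta}r^{-1/3}h(x,r)^{2/3}dr\lesssim\Gamma^{2/3}$.

*Second differences.* We claim that there is a function $Z(g)\ge0$ with $\mathbb EZ^4\lesssim1$ and the following property. For all $x_{-1},x_0,x_1\in X$ and $v=x_{-1}-2x_0+x_1$,

$$|\langle v,g\rangle|\lesssim|v|Z+\sum_{i=-1}^1\int_0^{|v|}\sqrt{h(x_i,r)}\,dr.\tag{3}$$

Write $\hat y=y/|y|$ and $\hat0=0$. Put

$$\Xi=\int e^{\langle\widehat{a-b},\,g\rangle^2/4}d\mu^2+\int e^{\langle\widehat{a-2b+c},\,g\rangle^2/4}d\mu^3,\qquad Z=\sqrt{\ln\Xi}.$$

Then $\mathbb EZ^4\le\mathbb E\Xi\le2\sqrt2$. By Jensen's inequality, the average absolute value of either inner product over a product of sets $A_i$ is at most $2\big(Z^2+\sum_i\ln(1/\mu(A_i))\big)^{1/2}$.

Let $m(x,r)$ be the barycenter of $\mu$ restricted to $B(x,r)$. It follows that

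$$|\langle m(x,2r)-m(x,r),g\rangle|\lesssim r\big(Z+\sqrt{h(x,r)}\big).$$

Likewise, for $r=|v|$,

$$|\langle m(x_{-1},r)-2m(x_0,r)+m(x_1,r),g\rangle|\lesssim r\Big(Z+\sum_i\sqrt{h(x_i,r)}\Big).$$

Adding the first bound at each $x_i$ over $r=2^{-k}|v|$, $k\ge1$, proves (3).

*Decomposing a path.* Extend a step function $x$ to $\mathbb R$ by constants. Let

$$K_j(t)=2^j(1-2^j|t|)_+,\qquad v_j(t)=x(t-2^{-j})-2x(t)+x(t+2^{-j}).$$

The tents satisfy $K_{j-1}*x=K_j*x+\frac14K_j*v_j$. Therefore $x=K_0*x-\frac14\sum_{j\ge1}K_j*v_j$ in $L^2[0,1]$.

Put $\xi_j(t)=\int_0^1K_j(s-t)\,dW_s$. This is a standard Gaussian $g_j(t)$ multiplied by a scalar at most $2^{j/2}$, and it vanishes outside $[-1,2]$. With convergence in mean square,

$$\int_0^1\langle x,dW\rangle=\int\langle x,\xi_0\rangle\,dt-\frac14\sum_{j\ge1}\int\langle v_j,\xi_j\rangle\,dt.$$

The expected maximum of the first term is at most $3w$. We apply (3) to the other terms and bound its two parts separately.

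*The terms containing $Z$.* We have $|v_j|\le2\Delta$ and $\int|v_j|\le2^{1-j}S$. By Hölder's inequality with exponents $4/3$ and $4$ on $[-1,2]$, the expected maximum of these terms is

$$\lesssim\sum_j2^{j/2}\min\big\{\Delta,\ \Delta^{1/4}(2^{-j}S)^{3/4}\big\}\lesssim\sqrt{S\Delta}\le\sqrt{S\Gamma}.$$

*The terms containing $h$.* Fix $i\in\{-1,0,1\}$ and put $b_j(t)=|v_j(t-i2^{-j})|$. After a shift in $t$, these terms are at most

$$\int_{-2}^3\int_0^{2\Delta}n(t,r)\sqrt{h(x(t),r)}\,dr\,dt,\qquad n(t,r)=\sum_{j:\,b_j(t)>r}2^{j/2}.$$

Let $s(t)^2=\sum_j4^jb_j(t)^2$. Since $n(t,r)^4\lesssim\sum_{j:b_j(t)>r}4^j$, we have $\int r\,n(t,r)^4dr\lesssim s(t)^2$. Hölder's inequality bounds the inner integral by

$$\Big(\int r\,n^4\,dr\Big)^{1/4}\Big(\int_0^{2\Delta}r^{-1/3}h^{2/3}\,dr\Big)^{3/4}\lesssim\sqrt{s(t)\,\Gamma}.$$

Finally, $2^jb_j=|\psi_j*dx|$ almost everywhere, where $\psi$ is the translate by $i$ of $\mathbf 1_{[-1,0)}-\mathbf 1_{[0,1)}$. Fact 3 gives

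$$\int_{-2}^3\sqrt{s(t)}\,dt\lesssim\int_0^\infty\min\{1,S/u^2\}\,du\lesssim\sqrt S.\qquad∎$$

**Remark 3.1.** The player need not know $S$. Run copies tuned to $S_i=2^iw^2/\Gamma$, $i\ge0$. Combine them by optimistic Hedge [16], with prior $2^{-i-1}$, rate $1/(\Delta\sqrt D)$ and hints computed from $f^{t-1}$. The extra regret against copy $i$ is $\lesssim(i+1)\Delta\sqrt D\lesssim\sqrt{DS_i\Gamma}$.

## 4. The Lower Bound

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every compact convex $X\subset\mathbb R^d$ and every $T\ge Cd^2(1+S/\Delta)$,*

$$R_T(D,S)\gtrsim\sqrt D\,\big(w(X)+\sqrt{S\,\Gamma(X)}\big).$$

We assume this bound on $T$ throughout the section. Suppose that $\phi_1,\dots,\phi_T$ are random 1-Lipschitz functions, each with conditional mean zero given the earlier ones. The losses $f^t=-\sqrt{D/(4T)}\,\phi_t$ have deviation at most $D$, and every player has expected loss zero. Hence

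$$R_T(D,S)\ge\sqrt{D/(4T)}\ \mathbb E\max_\pi\sum_t\phi_t(\pi^t).\tag{4}$$

We will prescribe 1-Lipschitz values $Y_\ell$ at finitely many points $y_\ell$ and extend them by

$$\phi(y)=\tfrac12\max_\ell\big(Y_\ell-|y-y_\ell|\big)+\tfrac12\min_\ell\big(Y_\ell+|y-y_\ell|\big).\tag{5}$$

This extension is 1-Lipschitz and odd in $Y$. Replacing $Y$ by $Y'$ changes it by at most $\max_\ell|Y_\ell-Y'_\ell|$.

### 4.1. Two Simple Bounds

A *separated tree* is a finite rooted tree whose nodes are labeled by points of $X$, subject to two conditions:

- An internal node $y$ has a scale $r$ and $N\ge1$ children in $B(y,2r)$, at pairwise distance at least $r/16$.
- Its internal children have scale $r/256$.

By a volume argument, $N\le65^d$. All descendants of a child lie within $r/100$ of that child. Thus the convex hulls of the subtrees of two different children are at distance at least $r/24$. The next lemma is proved in Subsection 4.3.

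**Lemma 4.1.** *Let $(a,b)$ be $(1,\frac12)$ or $(\frac23,\frac23)$. There is a separated tree in which every branch satisfies*

$$\sum r^a(\ln N)^b\gtrsim\inf_\mu\sup_x\int_0^\Delta r^ah_\mu(x,r)^b\,\frac{dr}r.$$

**Lemma 4.2.** $R_T(D,S)\gtrsim\sqrt D\,(w+\sqrt{S\Delta})$.

**Proof.** Take the tree for $(1,\frac12)$. In each round, give every non-root node a fresh sign multiplied by its parent's scale. Assign to each leaf $1/72$ of the sum along its branch. These values are 1-Lipschitz, and we extend them by (5). The offline algorithm descends from the root, always taking the child whose signs have the largest total. By Fact 1(a,b), its expected gain is $\gtrsim w\sqrt T$.

For the second term, use a fresh sign times the unit linear function along a diameter. Split the rounds into $k=1+\lfloor S/\Delta\rfloor$ nearly equal segments, and play the better endpoint in each. The expected gain is $\gtrsim\Delta\sqrt{kT}\ge\sqrt{S\Delta T}$. Both bounds now follow from (4). ∎

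### 4.2. The General Bound

Let $g=(g_j)$ be independent standard Gaussians in $\mathbb R^d$, indexed by a finite interval of integers called *levels*. For a Borel map $x(g)\in X$, put

$$x_j=\mathbb E[x\mid g_{\le j}],\qquad\delta_j=x_j-x_{j-1},\qquad a_j=2^j\,\mathbb E\langle x,g_j\rangle,\qquad e_j=16^j\,\mathbb E|\delta_j|^2.$$

Conditional expectations are always taken by integrating out the later variables. Define

$$\mathcal J(x)=\sum_j\big(a_j-\tfrac12e_j\big),\qquad G(X)=\sup\mathcal J(x),$$

where the supremum is over intervals and maps. Since $\mathbb E\langle x,g_j\rangle=\mathbb E\langle\delta_j,g_j\rangle$,

$$a_j\le2^jw,\qquad a_j\le2^{-j}\sqrt{d\,e_j}.\tag{6}$$

These bounds show that $G$ is finite. Shifting the levels by one gives $G(8X)=4G(X)$. The next two lemmas are proved in Subsections 4.4 and 4.5.

**Lemma 4.3.** $G(X)\gtrsim\Gamma(X)^{2/3}$.

**Lemma 4.4.** *Let $X$ be convex with $1\le G(X)\le4$. There is a map $x$ with the following properties.*

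(a) *$e_j\le a_j$ for every $j$, and $\sum_ja_j\le8$.*

(b) *If each $g'_j$ is a $\rho_j$-copy of $g_j$, then $\mathbb E|x(g)-x(g')|^2\le2\sum_j(1-\rho_j)16^{-j}a_j$.*

(c) *For almost every $g_{<j}$, every 1-Lipschitz $F$ and every $k\ge j$, each tail of $\mathbb E[F(x)\mid g_{\le k}]-\mathbb E[F(x)\mid g_{<j}]$ beyond $u>0$ has conditional probability at most $\exp(-64^ju^2/4)$.*

(d) *$\sum_j16^j(\mathbb E|\delta_j|)^2\ge c_0$, for an absolute constant $c_0\in(0,1)$.*

**Proof of Theorem 4.1.** By Lemmas 4.2 and 4.3, it suffices to prove

$$R_T(D,S)\gtrsim\sqrt{DS}\;G^{3/4}.\tag{7}$$

Multiplying $X$ and $S$ by $8$ multiplies both sides by $8$, so assume $1\le G\le4$. By Lemma 4.2, we may also assume that $\Delta$ and $w/\sqrt S$ are smaller than any prescribed absolute constant.

Take $x$ from Lemma 4.4, and put

$$\beta_j=\mathbb E|\delta_j|,\qquad u_j=16^j\beta_j^2,\qquad m_j=4^ju_j=64^j\beta_j^2.$$

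By (6) and Lemma 4.4(a), $u_j\le e_j\le d4^{-j}$.

Fix $\alpha=c_0/200$. We will choose a large integer $L$ and a small $\varepsilon_0$ in terms of $\alpha$, and then large $H$ and $C_1$ in terms of $\varepsilon_0$. All these constants are absolute. Let $\sigma=S/C_1$.

*Step 1: selecting levels.* Discard level $j$ in each of the following cases. In each case we bound the sum of the discarded $u_j$.

1. Some $i$ has $e_i>\alpha^{-1}2^{|i-j|}u_j$. The sum is at most $3\alpha\sum_ie_i\le24\alpha$.
2. $4^j>d/\alpha$. The sum is at most $2\alpha$.
3. $m_j<H$. Since $u_j\le16^j\Delta^2$, the sum is $\lesssim(H\Delta)^{2/3}$.
4. $4^{-j}>\sigma$. By (6), the sum is at most $2w/\sqrt\sigma$.

At least $c_0/2$ remains. Keep the best residue class modulo $L$, and call it $\mathcal L$. Then $\sum_{j\in\mathcal L}u_j\gtrsim1$. For large $L$, the failure of case 1 gives

$$\beta_{j'}\le\beta_j/2,\qquad m_{j'}\ge2m_j\qquad\text{for }j<j'\text{ in }\mathcal L.\tag{8}$$

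For $j\in\mathcal L$, *block $j$* consists of the levels from $j$ up to, but excluding, the next kept level. The last block takes all remaining levels. Let $z$ denote the Gaussians up to the end of block $j$, and let $c(z)=\mathbb E[x\mid z]$. Call $z$ *active* if

$$\mathbb E\big[|\delta_j|\ \big|\ g_{<j}\big]\ge\beta_j/2\qquad\text{and}\qquad\mathbb E\big[|x-c(z)|\ \big|\ z\big]\le\beta_j/100.$$

Since $u_j\ge\alpha e_j$, the Paley–Zygmund inequality gives the first condition probability at least $\alpha/4$. Also,

$$\mathbb E|x-c(z)|^2\le\sum_{i\ge j+L}16^{-i}e_i\le2\alpha^{-1}8^{-L}\beta_j^2.$$

By Markov's inequality, $z$ is active with probability at least $\alpha/8$ when $L$ is large.

Put $q_j=\exp(-m_j/40000)$. Lemma 4.4(c) gives, for every point $y$,

$$\Pr\big[|x-c(z)|>\beta_j/50\ \big|\ z\big]\le q_j\qquad\text{for active }z,\tag{9}$$

$$\Pr\big[z\text{ is active and }|c(z)-y|\le\beta_j/10\ \big|\ g_{<j}\big]\le q_j.\tag{10}$$

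To see (10), note that $|\delta_j|\le|x_j-y|+|x_{j-1}-y|$. By Jensen's inequality, the first activity condition implies $\mathbb E[|x-y|\mid g_{<j}]\ge\beta_j/4$. The event in (10) forces $\mathbb E[|x-y|\mid z]\le0.11\beta_j$, which is a deviation of at least $0.14\beta_j$.

*Step 2: moving points.* Choose a power $P$ of $4$ in $(T/(12\sigma),\,T/(3\sigma)]$. For $j\in\mathcal L$, put

$$n_j=P4^{-j},\qquad N_j=\lfloor\exp(10^{-6}m_j)\rfloor.$$

For large $H$, we have $\ln N_j\asymp m_j$. Step 1 and the assumption on $T$ give $3n_j\le T$ and $n_j\ge d\ge\ln N_j$. In particular, $n_j$ is an integer.

Use the first $T'$ rounds, where $T'\ge T/2$ is the largest multiple of $3\max_jn_j$ not exceeding $T$. Set $\phi_t=0$ afterwards.

For each $j$, cut these rounds into *windows* of length $3n_j$. The windows of different levels are nested. In round $k$ of a window, set

$$\theta_j=\frac\pi2\min\Big\{\frac k{n_j},\ 1,\ \frac{3n_j-k}{n_j}\Big\}.$$

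Level $j$ is *on* during the middle third of each window, where $\theta_j=\pi/2$.

A *label* is a sequence $\ell=(\ell_j)_{j\in\mathcal L}$ with $1\le\ell_j\le N_j$. Draw a *codebook* of independent standard Gaussians. It contains the levels before the first block, one value $\zeta_j$ for each block $j$, and a further value $\zeta_v$ for block $j$ for each prefix $v=\ell_{\le j}$.

In round $t$, let $g(t,\ell)$ have block $j$ equal to

$$\cos\theta_j(t)\,\zeta_j+\sin\theta_j(t)\,\zeta_{\ell_{\le j}}.$$

Each $g(t,\ell)$ is standard Gaussian. Put $y(t,\ell)=x(g(t,\ell))$. In round $t$, a prefix $v$ determines a value of $z$. It therefore has a center $c_v$ and is either active or inactive.

Call $\ell$ *good* in round $t$ if, for every on level $j$ and every active prefix $v$ ending at $j$,

$$|y(t,\ell)-c_v|\le\beta_j/50\quad\text{if }v=\ell_{\le j},\qquad|y(t,\ell)-c_v|>\beta_j/10\quad\text{otherwise}.$$

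If $v\ne\ell_{\le j}$, its block $j$ equals $\zeta_v$. This is independent of $g(t,\ell)$ and of the earlier blocks of $v$, so (10) applies. By (8), at most $\exp(2\cdot10^{-6}m_j)$ prefixes end at $j$. Thus (9) and (10) give, for each fixed $t$ and $\ell$,

$$\Pr[\ell\text{ is not good}]\le\sum_{j\in\mathcal L}e^{2\cdot10^{-6}m_j}q_j\le\varepsilon_0,$$

provided $H$ is large.

*Step 3: the losses.* Draw fair signs $\epsilon_{t,j,i}$, independent of each other and of the codebook. At the point $y(t,\ell)$ of each good label, prescribe

$$Y_\ell=\frac1{50}\sum_{j\text{ on}}\beta_j\,\epsilon_{t,j,\ell_j}\,\mathbf 1[\ell_{\le j}\text{ is active}].$$

Suppose the summands of two good labels first differ at $j$. Then their prefixes differ, and at least one is active. Their points are therefore at distance at least $0.08\beta_j$. By (8), their values differ by at most $0.08\beta_j$.

Hence (5) defines a 1-Lipschitz function $\phi_t$. If no label is good, take $\phi_t=0$. Given the codebook, $\phi_t$ is odd in the signs of round $t$, so (4) applies.

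*Step 4: the offline algorithm.* In each window of level $j$, choose the index $i$ whose signs have the largest sum over the middle third. Break ties uniformly at random. This defines labels $\ell(t)$ that are independent of the codebook. Consider the path $y(t,\ell(t))$.

Condition on the labels. The prefix $\ell_{\le j}(t)$ can change only after a round in which $\theta_j=0$. Consecutive values of block $j$ therefore have correlation at least $\cos(\pi/(2n_j))$. For every level $i$ in this block, $1-\rho_i\lesssim16^j\sigma^2/T^2$.

By Lemma 4.4(a,b), each step has expected length $\lesssim\sigma/T$. For large $C_1$, the path is longer than $S$ with probability at most $\varepsilon_0$. The offline algorithm follows the path if its length is at most $S$, and otherwise stays at a fixed point.

*Step 5: its gain.* Put $\eta_j=\sqrt{\ln N_j/n_j}$. Condition on the codebook and on all chosen indices. The signs of different windows remain independent, and the rounds within each middle third are exchangeable. By Fact 1(a), the sign of the chosen index at an on level has conditional mean at least $c\eta_j$, for an absolute $c>0$.

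The sign array of a window has been conditioned on an event of probability $1/N_j$. Its relative entropy from the uniform law is thus at most $\ln N_j$. By superadditivity and Pinsker's inequality, the signs of level $j$ in one on round are within total variation distance $\eta_j$ of uniform.

Changing these signs changes $\phi_t$ by at most $\beta_j$. Consequently, at every point, the conditional mean of $\phi_t$ is at least $-\sum_{j\text{ on}}\beta_j\eta_j$.

With probability at least $1-2\varepsilon_0$, the offline algorithm follows the path and $\ell(t)$ is good. Each prefix of $\ell(t)$ is active with probability at least $\alpha/8$. These events are determined by the variables on which we conditioned. For small $\varepsilon_0$,

$$\mathbb E\phi_t(\pi^t)\ge\Big(\frac c{50}\Big(\frac\alpha8-2\varepsilon_0\Big)-2\varepsilon_0\Big)\sum_{j\text{ on}}\beta_j\eta_j\gtrsim\sqrt{\frac\sigma T}\sum_{j\text{ on}}u_j.$$

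Each level is on in $T'/3\ge T/6$ rounds. The total expected gain is therefore $\gtrsim\sqrt{ST}$, and (4) proves (7). ∎

### 4.3. Proof of Lemma 4.1

Let $r_k=16^{-k}\Delta$. Choose $K\ge1$ with $\sum_{k\ge K}r_k^a(d\ln65)^b\le\Delta^a$.

Consider separated trees with root $x$ of scale $r_k$ and with all internal scales greater than $r_K$. Let $\tau_k(x)$ be the largest minimum branch sum of such a tree, and put $\tau_k=0$ for $k\ge K$. Each $\tau_k$ takes finitely many values. Let $\tau=\max_x\max\{\tau_0(x),\tau_1(x)\}$. The endpoints of a diameter show that $\tau\gtrsim\Delta^a$.

Starting from $X$, we build nested partitions whose cells at depth $k$ have diameter at most $2r_k$. To split a cell, repeatedly choose an uncovered point maximizing $\tau_{k+2}$, and cut off the uncovered points within $r_{k+1}$ of it.

Suppose $x$ falls in piece number $\ell_k$. The first $\ell_k$ chosen points can serve as children of $x$, and each has $\tau_{k+2}$ at least $\tau_{k+2}(x)$. For $k<K$, this gives

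$$\tau_k(x)\ge r_k^a(\ln\ell_k)^b+\tau_{k+2}(x).$$

Summing yields $\sum_kr_k^a(\ln\ell_k)^b\le2\tau+\Delta^a\lesssim\tau$.

Give $X$ weight one, and give piece $\ell$ the weight of its parent divided by $4\ell^2$. The weights at all positive depths sum to at most one. Place each at a point of its cell, and add mass to obtain a probability measure $\mu$.

For $r\ge2r_{k+1}$, we have $h_\mu(x,r)\le1+\sum_{i\le k}\ln(4\ell_i^2)$. Since $b\le1$,

$$\int_0^\Delta r^ah_\mu(x,r)^b\frac{dr}r\lesssim\sum_kr_k^a\sum_{i\le k}\big(1+(\ln\ell_i)^b\big)\lesssim\tau.\qquad∎$$

### 4.4. Proof of Lemma 4.3

Take the tree for $(\frac23,\frac23)$. To a node with $N\ge2$, assign the largest level $j$ satisfying $8^j\le c\sqrt{\ln N}/r$, where $c$ is a small absolute constant. Call the node *used* if its level exceeds those of all its used proper ancestors.

Define $x(g)$ by descending to a leaf. At an unused node, take the first child. At a used node of level $j$, take the child $i$ maximizing $\langle\bar y_i,g_j\rangle$. Here $\bar y_i$ is the expected final leaf from that child, defined from the bottom up.

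The points $\bar y_i$ have pairwise distances between $r/24$ and $5r$. Conditionally on reaching this node, Fact 1(a) shows that level $j$ contributes at least

$$c_12^jr\sqrt{\ln N}-\tfrac{25}2\,16^jr^2$$

to $\mathcal J(x)$, for an absolute $c_1>0$. With $c=c_1/25$, this is $\gtrsim(r\ln N)^{2/3}$. Levels at which no choice is made contribute zero.

Now take an unused node with $N'\ge2$ and scale $r'$. Let $N$ and $r$ belong to its last used ancestor. Then $\sqrt{\ln N'}/r'\le8\sqrt{\ln N}/r$, so

$$(r'\ln N')^{2/3}\le16\,(r'/r)^2(r\ln N)^{2/3}.$$

The used nodes therefore carry a constant fraction of every branch sum. Hence $\mathcal J(x)\gtrsim\Gamma^{2/3}$. ∎

### 4.5. Proof of Lemma 4.4

Choose an interval of levels on which $\sup\mathcal J\ge3G/4$. The maps into $X$ form a bounded closed convex subset of $L^2$, and $\mathcal J$ is continuous and concave. Let $x$ be a maximizer.

*The optimality condition.* Fix $j$. Let $g'_j$ be an independent copy of $g_j$, and use primes for quantities in which $g_j$ is replaced by $g'_j$. Let $A(g_{<j},g_j,g'_j)\in[0,1]$ be symmetric in its last two arguments. Put

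$$y=\mathbb E_{g'_j}\big[A\,(x'-x)\big].$$

By convexity, $x+sy\in X$ for $0\le s\le1$. The martingale differences of $y$ are zero at levels $i<j$ and equal $\mathbb E_{g'_j}[A(\delta'_i-\delta_i)]$ at levels $i\ge j$.

Exchanging $g_j$ and $g'_j$ shows that $\mathbb E\langle y,g_i\rangle=0$ for $i\ne j$. The same exchange gives

$$0\ge\frac d{ds}\mathcal J(x+sy)\Big|_{s=0}=-\frac12\,\mathbb E\,A\Big[2^j\langle x_j-x'_j,g_j-g'_j\rangle-\sum_{i\ge j}16^i|\delta_i-\delta'_i|^2\Big].$$

Let $\mathbb E_>$ integrate out $g_{>j}$. The bracket is symmetric and $A$ is arbitrary. Thus, almost everywhere,

$$16^j\,\mathbb E_>|x-x'|^2\le\sum_{i\ge j}16^i\,\mathbb E_>|\delta_i-\delta'_i|^2\le2^j\langle x_j-x'_j,g_j-g'_j\rangle.\tag{11}$$

The first inequality uses orthogonality of martingale differences.

By absolute continuity, (11) also holds when $g'_j$ is a $\rho$-copy of $g_j$ with $\rho<1$. It is trivial for $\rho=1$. Its right side then has expectation $2(1-\rho)a_j$.

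*Parts (a) and (b).* Fact 2(c) now gives (b). With $\rho=0$, the term $i=j$ in (11) gives $e_j\le a_j$. Hence $\frac12\sum a_j\le\mathcal J(x)\le4$, proving (a).

*Part (c).* Since $|x_j-x'_j|\le(\mathbb E_>|x-x'|^2)^{1/2}$, inequality (11) gives

$$(\mathbb E_>|x-x'|^2)^{1/2}\le8^{-j}|g_j-g'_j|.$$

As a function of $g_j$, the quantity $\mathbb E[F(x)\mid g_{\le j}]$ therefore agrees almost everywhere with an $8^{-j}$-Lipschitz function. The exceptional set of $g_{<j}$ does not depend on $F$. Apply Fact 2(a) successively at levels $k,k-1,\dots,j$, and use $\sum_{i\ge j}64^{-i}\le2\cdot64^{-j}$. The Chernoff bound proves (c).

*Part (d).* The map $8x$ takes values in $8X$, so

$$8\sum a_j-32\sum e_j\le G(8X)=4G.$$

As $\sum a_j\ge3G/4$, we get $\sum e_j\ge1/16$.

Let $g'$ be a $\rho$-copy of the whole of $g$, with $\rho=255/256$. Apply (11) and Fact 2(c) to the vector $(4^i\delta_i)_i$. Its mean squared change is at most $2(1-\rho)\sum a_j\le1/16$. With $b_i=4^i|\delta_i|$, it follows that

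$$\sum_i\mathbb E[b_i(g)b_i(g')]\ge\sum_ie_i-\frac1{32}\ge\frac1{32}.$$

Put $\vartheta=(1-\rho)/(1+\rho)$. Fact 2(b) and Hölder's inequality give

$$\frac1{32}\le\sum_i\|b_i\|_{1+\rho}^2\le\sum_i\|b_i\|_1^{2\vartheta}\|b_i\|_2^{2-2\vartheta}\le\Big(\sum_i\|b_i\|_1^2\Big)^{\vartheta}8^{1-\vartheta}.$$

This proves (d). ∎

**Remark 4.1.** With $D=4T$, all the losses in (4) are 1-Lipschitz. Conversely, 1-Lipschitz losses have deviation at most $4T$. Under the assumptions of Theorem 4.1, the minimax dynamic regret for arbitrary 1-Lipschitz losses is therefore $\asymp\sqrt T\,(w+\sqrt{S\Gamma})$.

## 5. Sets with Coordinate Symmetry

**Theorem 5.1.** *If $X$ is compact, convex and invariant under coordinate sign changes, then*

$$\Gamma(X)\asymp\max_{z\in X}\Big(\sum_i|z_i|^{2/3}\Big)^{3/2}.$$

**Proof.** Compare (7) with Theorem 3.1 for large $S$ and $T$. This gives $G\lesssim\Gamma^{2/3}$, so $G\asymp\Gamma^{2/3}$ by Lemma 4.3. It remains to estimate $G$. Note that $\mathcal J$ is a sum over coordinates.

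For the lower bound, take $z\in X$. For each nonzero $z_i$, choose $j$ with $1/8<8^j|z_i|\le1$. Let coordinate $i$ of $x$ be $|z_i|$ times the sign of coordinate $i$ of $g_j$. Set the other coordinates to zero. Then $x\in X$, and coordinate $i$ contributes

$$2^j|z_i|\sqrt{2/\pi}-\tfrac12\,16^jz_i^2\gtrsim|z_i|^{2/3}.$$

For the upper bound, take any map $x$, and let $z_i$ be the expected absolute value of its $i$th coordinate. Symmetry and convexity give $z\in X$. Fix a coordinate with $z_i>0$, and regard $\delta_j$ and $g_j$ as scalars in that coordinate. For any $\tau\ge0$,

$$2^j\delta_jg_j-\tfrac12\,16^j\delta_j^2\le2^j\tau|\delta_j|+\tfrac12\,4^{-j}(|g_j|-\tau)_+^2.$$

Since $\mathbb E|\delta_j|\le2z_i$, the expectation is at most $2^{j+1}\tau z_i+4^{-j}e^{-\tau^2/2}$. Choose $j_0$ with $8^{-j_0}\asymp z_i$, and set $\tau=(j_0-j)_+$. The sum over $j$ is $\lesssim z_i^{2/3}$. ∎

For $X=\{z:\|(z_i/s_i)_i\|_p\le1\}$ with $1\le p\le\infty$, Hölder's inequality gives $\Gamma\asymp\|s\|_q$, where $1/q=3/2-1/p$. Together with the standard values of the Gaussian width, this yields Table 1.

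**Remark 5.1.** Theorem 3.1 also applies to the standard basis vectors of $\mathbb R^N$, $N\ge2$, for which $w^2\lesssim\ln N$ and $\Gamma\lesssim\ln N$. It gives $O(\sqrt{D(1+S)\ln N})$ against switching experts, without the $\ln T$ term of [13]. We do not claim this case as new, since the $p$-norm method of [9] already avoids the horizon term of fixed share [8]. We have proved a matching lower bound only for convex feasible sets, and we leave general non-convex sets and other norms open.
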